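# When Switching Supplies the Excitation: An Algebraic Classification of Jump-Markov ARX Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algebraic method for identifying linear hybrid systems assumes that the data are in general position. We determine when random switching produces such data by itself. We consider noise-free ARX systems of known orders with $N\ge2$ modes whose denominators are distinct and nonzero at the origin. The switching is an irreducible Markov chain with positive self-transition probabilities, independent of the input. Outside three explicit families of denominators, the following holds almost surely for every input and initial state: either all modes eventually predict the same output, or every homogeneous relation among the data follows from the hybrid decoupling constraint and the relations of the input alone. In the second case $N$ and all the poles are identified from any input. The numerators are identified from any input that is persistently exciting of order $n_u$, the number of coefficients in one numerator. The list of exceptions is exact: each produces an extra quadratic relation for suitable numerators, input and initial state.

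## 1 Introduction

A linear system reveals only as much as its input excites. In steady state, the regressors of a stable ARX model with $n$ poles and $n_u$ input coefficients have full rank only if the input has $n+n_u$ spectral lines. A hybrid system has a second source of excitation, because every switch starts a new transient. Yet switching need not excite everything. An elastic ball conserves its energy however its free falls and bounces alternate, so its data lie on a quadric that is not the union of its two models.

In this paper we ask which hybrid systems excite themselves. The algebraic method of [13] reads the number of modes from the rank of a matrix of embedded data, and the parameters from its null space. It assumes that the data are in general position on the hyperplanes of the modes. We want to decide from the model and the input whether this is so.

Excitation of switched systems has been studied from several sides: [11] gives a condition on the embedded regressors for a recursive form of the algebraic method; [2, 9] give conditions on the regressors and their mode labels under which the models are unique; [10] gives conditions on the input when the switching is observed, including a white-noise-like condition that works for all stable systems. Our tools come from the study of matrix groups: [3] determines the Zariski closure of the group generated by two companion matrices with coprime characteristic polynomials, known as a hypergeometric group; [5, 1] show that products of matrices escape from subvarieties; [7] computes the polynomial invariants of a given affine program; [6] studies self-affine sets contained in curves and algebraic surfaces. For two coprime denominators, our Lemma 2 is essentially contained in [3]. What we add is the treatment of any number of modes, common poles, arbitrary inputs and a single random trajectory.

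Under the assumptions of Section 2, we show that there are exactly three families of exceptions. Two of them occur only for $N=2$. In the third, all modes share the coefficient $a_1$, a case that the factorization step of [13] cannot handle anyway. Every other system supplies all the excitation that its poles need, as long as the switching remains visible in the data. Section 3 proves this for SISO systems and derives the identification procedure. Section 4 treats several inputs and outputs, and Section 5 gives examples.

## 2 Problem statement

We consider systems of the form

$$y_t=\sum_{j=1}^{n}a_j(\lambda_t)y_{t-j}+\sum_{j=1}^{n_u}c_j(\lambda_t)u_{t-j},\qquad t\ge0, \tag{1}$$

with modes $\lambda_t\in\{1,\dots,N\}$, $N\ge2$, and known orders $n\ge1$ and $0\le n_u\le n$. Put $s_t=(y_{t-n},\dots,y_{t-1})^T$ and $\mathbf u_t=(u_{t-n_u},\dots,u_{t-1})^T$, so that mode $i$ predicts $y_t=\mathbf a_i^Ts_t+\mathbf c_i^T\mathbf u_t$. With $\sigma$ the forward shift, this reads $D_i(\sigma)y=C_i(\sigma)u$, where

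$$D_i(z)=z^n-\sum_j a_j(i)z^{n-j},\qquad C_i(z)=\sum_j c_j(i)z^{n-j}.$$

The input and $s_0$ are arbitrary but fixed. By conditioning, they may also be random and independent of the switching. We assume throughout:

- **(A1)** The denominators $D_i$ are pairwise distinct and $D_i(0)\ne0$.
- **(A2)** After a switch, the new mode is held for $\tau\ge1$ samples. From then on, transitions follow an irreducible stochastic matrix $\pi$ with all $\pi(i,i)>0$.

For $\tau=1$ the switching is a Markov chain, and larger $\tau$ imposes a dwell time. Neither stability nor minimality is assumed.

The data $x_t=(\mathbf u_t,s_t,y_t)$ satisfy the *hybrid decoupling constraint* $p_N(x_t)=0$ of [13], where

$$p_N(x)=\prod_{i=1}^N\ell_i^Tx,\qquad \ell_i=(-\mathbf c_i,-\mathbf a_i,1).$$

A *relation* is a homogeneous polynomial that vanishes at $x_t$ for all large $t$. An *input relation* is one that involves only $\mathbf u$. A homogeneous polynomial is *trivial* if it lies in the ideal generated by $p_N$ and the input relations. The data are *in general position* if every relation is trivial.

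The switching is *invisible* if $\ell_i^Tx_t=0$ for all $i$ and all large $t$. This cannot happen if the input *separates the modes*, meaning that some $(D_iC_j-D_jC_i)(\sigma)u$ is not eventually zero. For instance, a step separates two modes with different static gains.

**Problem 1.** *Find all denominators with the following property: for all numerators, inputs and initial states, almost surely either the switching is invisible or the data are in general position.*

## 3 Identification of SISO systems from an arbitrary input

We call the denominators *exceptional* if they are of one of the following types, where $Z=D_2/D_1$.

- **Interleaved:** for some $j\ge2$, all the ratios $D_i/D_1$ are rational functions of $z^j$.
- **Lossless:** $N=2$ and $Z(\rho/z)=-Z(z)$ for some real $\rho\neq0$.
- **Crossbar:** $N=2$ and, for some positive integers $p\ne q$ and real $\beta,\gamma\ne0$,
$$Z^{\pm1}=\frac{(z^p-\beta)(z^q-\gamma)}{z^{p+q}-\beta\gamma}.$$

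An interleaved system splits, after its common poles are filtered out, into recursions on the residue classes modulo $j$. A lossless system has an energy. A crossbar system consists of two delay loops that one mode keeps apart and the other joins.

**Theorem 1 (Self-exciting systems).** *Assume (A1) and (A2).*

*(a) If the denominators are not exceptional, then for all numerators, inputs and initial states, almost surely either the switching is invisible or the data are in general position.*

*(b) If they are exceptional, there are numerators with $n_u=1$, a nowhere vanishing input and an initial state such that, for every switching sequence, the switching is not invisible and there is a nontrivial relation of degree two.*

The idea is that replacing one mode by another at a single instant moves the state along a fixed direction. Section 3.1 turns these moves into a group. Sections 3.2 and 3.3 find its orbits, and Section 3.4 shows that one trajectory explores a dense orbit. Section 3.5 gives the identification procedure, and Section 3.6 deals with the exceptions.

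We work over $\mathbb C$ with the Zariski topology and use these standard facts on algebraic groups in characteristic zero (see [4]). Images under morphisms are closed. An orbit is open in its closure and isomorphic to the quotient by the stabilizer. Closed subgroups of a vector space are subspaces. A closed group of matrices that acts irreducibly is reductive, so its rational representations are completely reducible.

### 3.1 Decoupling the switching from the input

Let $V=\mathbb C^n$, let $e$ be its last basis vector, and let $A_i$ be the companion matrix of $D_i$. Then $s_{t+1}=A_{\lambda_t}s_t+e\,\mathbf c_{\lambda_t}^T\mathbf u_t$. Write $A=A_1$. We identify a polynomial $P=\sum_{j<n}P_jz^j$ with the functional $P[s]=\sum_jP_js^{(j+1)}$ on the entries of $s$. Thus $P\circ A_i=zP \bmod D_i$ and $A_i-A=e\otimes(D_1-D_i)$.

Let $g$ be the monic greatest common divisor of the $D_i$. Put $\bar D_i=D_i/g$ and $m=\deg\bar D_i\ge1$. The map

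$$s\mapsto\bar s=\big(g[s],(zg)[s],\dots,(z^{m-1}g)[s]\big)$$

sends $V$ onto $\bar V=\mathbb C^m$, and we call its kernel $V_0$. It carries $A_i$ to the companion matrix $\bar A_i$ of $\bar D_i$, and $e$ to the last basis vector $\bar e$.

Let $\Phi_t$ be the affine bijection that takes $s_0$ to $s_t$ when only mode 1 is used, and put $\xi_t=\Phi_t^{-1}(s_t)$. Then

$$\xi_{t+1}=r_{t,\lambda_t}(\xi_t),\qquad r_{t,i}(\xi)=\xi+\phi_{t,i}(\xi)\,v_t,\qquad v_t=A^{-t-1}e. \tag{2}$$

Here $\phi_{t,i}(\xi)$ is the prediction of mode $i$ minus that of mode 1 at the state $\Phi_t(\xi)$. In particular $r_{t,1}$ is the identity. The affine function $\phi_{t,i}$ depends only on $\bar\xi$. Its linear part is $\psi_{t,i}=(\bar D_1-\bar D_i)\circ\bar A^t$, which is nonzero for $i\ge2$. So $r_{t,i}$ acts on $\bar V$, with linear part

$$R_{t,i}=1+\bar v_t\otimes\psi_{t,i}=\bar A^{-t-1}\bar A_i\bar A^t. \tag{3}$$

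Formula (3) makes sense for all $t\in\mathbb Z$, and the input does not appear in it.

Any $n$ consecutive $v_t$ span $V$, because $e$ is cyclic. The $\psi_{t,i}$ for $m$ consecutive $t$ and all $i$ span $\bar V^*$, because the $\bar D_i$ are jointly coprime and $z$ is invertible modulo $\bar D_1$.

### 3.2 The linear group

Let $H_\omega$ be the closure of the group generated by the $R_{t,i}$ with $0\le t<\omega$. In Sections 3.2 and 3.3 the denominators are not interleaved.

**Lemma 1.** *For large $\omega$, the group $H_\omega$ acts irreducibly on $\bar V$.*

*Proof.* The algebra generated by the $R_{t,i}$ with $t\ge0$ is finite-dimensional, so finitely many of them generate it. Since $\bar A^{-1}R_{t,i}\bar A=R_{t+1,i}$, conjugation by $\bar A$ maps it into itself, hence onto itself. So it contains $R_{t,i}$ for all $t\in\mathbb Z$.

Let $W\ne0$ be invariant under this algebra. If $\psi_{t,i}$ does not vanish on $W$, then $\bar v_t\in W$. Hence $S=\{t:\bar v_t\in W\}$ is nonempty. It is also closed under adding any $j$ for which some

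$$h_{j,i}=\psi_{t+j,i}(\bar v_t)=(\bar D_1-\bar D_i)[\bar A^{j-1}\bar e]$$

is nonzero. From $(z-\bar A)^{-1}\bar e=(1,z,\dots,z^{m-1})^T/\bar D_1(z)$ we get

$$\sum_{j\ge1}h_{j,i}z^{-j}=1-D_i/D_1 .$$

As the denominators are not interleaved, the positive such $j$ have greatest common divisor one. There is also a negative such $j$, because $(h_{j,2})_{j\in\mathbb Z}$ is a nonzero solution of a linear recurrence. These integers generate $\mathbb Z$ as a semigroup. So $S=\mathbb Z$ and $W=\bar V$. ∎

Fix $\omega>n$ so large that $H=H_\omega$ is irreducible, and that neither its Lie algebra $\mathfrak h$ nor its space of invariant quadratic forms changes when $\omega$ increases. Since $\bar A^{-1}H\bar A\subset H_{\omega+1}$, the matrix $\bar A$ normalizes $\mathfrak h$. So does every $\bar A_i=\bar AR_{0,i}$.

**Lemma 2.** *(a) If $H$ preserves a quadratic form $Q\ne0$, then $Q$ is nondegenerate, the denominators are lossless, and $Q\circ\bar A_i=\rho Q$.*

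*(b) If the denominators are not exceptional, the $H$-orbit of every nonzero vector is dense.*

*Proof.* (a) By irreducibility, $Q$ is nondegenerate and unique up to scale. We may take it real. It is invariant under $H_{\omega+1}$, so $Q\circ\bar A^{-1}$ is invariant under $H$. Hence $Q\circ\bar A=\rho Q$ for some real $\rho\ne0$, and $Q\circ\bar A_i=\rho Q$ for all $i$.

The only isometry $1+\bar v_0\otimes\psi$ with $\psi\ne0$ is the orthogonal reflection along $\bar v_0$. Therefore $N=2$ and $\bar D_2(0)/\bar D_1(0)=\det R_{0,2}=-1$. Moreover $\bar A_i$ is similar to $\rho\bar A_i^{-T}$, which gives $z^m\bar D_i(\rho/z)=\bar D_i(0)\bar D_i(z)$. Dividing these two identities yields $Z(\rho/z)=-Z(z)$.

(b) By (a), $H$ preserves no nonzero quadratic form. A finite real group preserves one, so $\mathfrak h\neq0$.

*Step 1: an alternative.* The $R_{0,i}$ generate a real group of maps of the form $1+\bar v_0\otimes\psi$. If this group is infinite, then

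(I) $\mathfrak h$ contains a nonzero element $\bar v_0\otimes\psi$.

If it is finite, its determinants are $\pm1$. Its elements of determinant one are unipotent, hence trivial. As the $R_{0,i}$ are distinct, it follows that

(II) $N=2$, $R_{0,2}$ is a reflection of order two, and $\mathfrak h$ is traceless.

*Step 2: $\mathfrak h$ acts irreducibly.* A subspace $W$ of dimension at least two meets $\ker\psi_{t,i}$ nontrivially, and so meets $R_{t,i}W$ nontrivially. Hence an irreducible $\mathfrak h$-submodule, or a weight space, of dimension at least two is $H$-invariant and equals $\bar V$.

Suppose that $\mathfrak h$ is reducible. Then $m\ge2$ and $\mathfrak h$ has a common eigenvector. Its $H$-translates span $\bar V$, so $\bar V$ is a sum of weight spaces. Both (I) and (II) prevent $\mathfrak h$ from consisting of scalars. Thus there are $m$ weight lines, and the $\bar A_i$ permute them.

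In case (I), $\bar v_0$ spans a weight line, and hence so does every $\bar v_t$. Now $R_{t,i}$ preserves the line of $\bar v_t$ and is the identity modulo that line. So it preserves every weight line, contradicting Lemma 1.

In case (II), the $R_{t,2}$ are conjugate to one another by powers of $\bar A$, so by Lemma 1 the reflection $R_{0,2}$ moves some line. It therefore induces a transposition. The permutations induced by $\bar A_1$ and $\bar A_2$ differ by this transposition and generate a transitive group. So one is an $m$-cycle, and the other has two cycles, of lengths $p$ and $q$. The characteristic polynomials are $z^m-\alpha$ and $(z^p-\beta)(z^q-\gamma)$, and $\det R_{0,2}=-1$ gives $\alpha=\beta\gamma$.

If $p\ne q$, then $\beta$ and $\gamma$ are real and the system is a crossbar. If $p=q>1$ it is interleaved. If $p=q=1$ it is lossless, with $\rho=\beta\gamma$. All three are excluded.

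*Step 3: an element of rank one suffices.* Suppose that $0\ne v\otimes\psi\in\mathfrak h$, and let $x\ne0$. Let $H^0$ be the identity component of $H$. By Step 2, the set of $h\in H^0$ with $\psi(h^{-1}x)\ne0$ is nonempty, hence dense in $H^0$. For these $h$ we have $hv\in\mathfrak hx$, since $hv\otimes\psi h^{-1}\in\mathfrak h$. So $\mathfrak hx$ contains the span of $H^0v$, which is $\bar V$. The orbit of $x$ is therefore open.

*Step 4: there is an element of rank one.* (This is a case of the theorem on Lie algebras normalized by a pseudo-reflection in [8, Ch. 1]. We include a proof.) Suppose not. Then (II) holds and $m\ge2$. Write $\bar V=\mathbb Cv\oplus W$ for the eigenspaces of $R_{0,2}$, with $v=\bar v_0$. Write $\mathfrak h=\mathfrak h_+\oplus\mathfrak h_-$, where $\mathfrak h_+$ preserves the two summands and $\mathfrak h_-$ maps each into the other.

The subspace $\mathbb Cv+\mathfrak h_-v$ is $\mathfrak h$-invariant, so $\mathfrak h_-v=W$. As no element has rank one, each $w\in W$ determines a unique $X_w\in\mathfrak h_-$ with $X_wv=w$. For the same reason, the bilinear form on $W$ defined by $X_wx=B(w,x)v$ is nondegenerate.

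Let $Y\in\mathfrak h_+$ with $Yv=\theta v$. Then $[Y,X_w]=X_{Yw-\theta w}$. Applying both sides to $x\in W$ gives

$$B(Yw,x)+B(w,Yx)=2\theta B(w,x).$$

Hence $\operatorname{tr}Y|_W=(m-1)\theta$ and $0=\operatorname{tr}Y=m\theta$, so $\theta=0$. Taking $Y=[X_w,X_x]$, for which $\theta=B(w,x)-B(x,w)$, shows that $B$ is symmetric.

The form $Q(\alpha v+w)=B(w,w)-\alpha^2$ is now invariant under $\mathfrak h$ and $R_{0,2}$. By Schur's lemma $\bar A$ multiplies it by a scalar, so every $R_{t,2}$ preserves it. This is a contradiction. ∎

### 3.3 The affine group

A *window* is a set $I$ of $\omega$ consecutive times. Let $G_I$ be the closure of the group generated by the $r_{t,i}$ with $t\in I$, and let $\bar G_I$ be the induced group on $\bar V$. The linear part $H_I$ of $\bar G_I$ is conjugate to $H$ by a power of $\bar A$. The fixed points of $\bar G_I$ are the common zeros of the $\phi_{t,i}$ with $t\in I$, so there is at most one.

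**Lemma 3.** *(a) If $\bar G_I$ has no fixed point, it contains all translations of $\bar V$.*

*(b) If $\bar G_I\bar\xi$ is dense and $G_I\xi$ is not, then $G_I$ preserves a polynomial of degree two. Its quadratic part is a nonzero $H_I$-invariant form on $\bar V$.*

*Proof.* (a) The translations in $\bar G_I$ form an $H_I$-invariant subspace. If this is not $\bar V$, it is zero, and $\bar G_I\cong H_I$ is reductive. The constants then have an invariant complement in the space of affine functions. The common zero of this complement is a fixed point.

(b) The group $G_I$ commutes with translations by $V_0$. So the stabilizer of $\bar\xi$ acts on $\xi+V_0$ by translations, which form a subspace $V_1$. As $G_I\xi$ is not dense, $V_1\ne V_0$. Choose a linear functional $\zeta$ on $V$ that vanishes on $V_1$ but not on $V_0$.

There is then a regular function $F$ on the open set $\bar G_I\bar\xi$ such that $\zeta(\eta)=F(\bar\eta)$ for $\eta\in G_I\xi$. For $\gamma\in G_I$, the difference $\zeta\circ\gamma-\zeta$ is an affine function of $\bar\eta$ alone, and it equals $F\circ\bar\gamma-F$. Thus $E(\eta)=F(\bar\eta)-\zeta(\eta)$ is invariant.

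If $\bar G_I$ contains all translations, the second derivatives of $F$ are constant. Otherwise $\bar G_I$ is reductive. Complete reducibility of the span of $F$ and the affine functions then shows that $F$ is an affine function plus an invariant one, and the latter is constant on the orbit. In both cases $E$ is a polynomial of degree at most two.

If $E$ were affine, invariance under $r_{t,2}$ would make its linear part vanish on every $v_t$ with $t\in I$, hence on $V$. But $E$ is not constant along $V_0$. So $E$ has degree two. ∎

### 3.4 From orbits to a single trajectory

Say that the switching is *at rest* at time $t$ if $\lambda_{t-\tau}=\dots=\lambda_{t-1}=1$. A *loop* on $[a,b)$ is a mode sequence $w$ on this interval that has positive probability given rest at $a$ and leads to rest at $b$. It acts on $\xi$ by the product $r_w$ of the maps (2). The constant loop acts as the identity. Put $\kappa=(N+1)\tau$.

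**Lemma 4.** *The group $\Lambda$ generated by the loops on $[a,b)$ contains every $r_{t,i}$ with $a+\kappa\le t\le b-\kappa$.*

*Proof.* Let $1=i_0,\dots,i_\delta=i$ be a shortest path of allowed transitions. We show by induction on $\delta$ that $r_{t,i}\in\Lambda$ for $a+\delta\tau\le t\le b-\kappa$. The case $\delta=0$ is trivial.

Let $w$ start in mode 1, spend $\tau$ samples in each of $i_1,\dots,i_{\delta-1}$, and be in mode $i$ at times $t,\dots,t+\tau$. It then returns to mode 1 along a shortest path, with $\tau$ samples per mode, and stays there. Changing its mode at time $t$ to $i_{\delta-1}$ gives another loop $w'$, and

$$r_{w'}^{-1}r_w=\gamma^{-1}r_{t,i_{\delta-1}}^{-1}r_{t,i}\,\gamma,$$

where $\gamma$ is the product of the maps before time $t$. By induction $\gamma$ and $r_{t,i_{\delta-1}}$ lie in $\Lambda$, and hence so does $r_{t,i}$. ∎

**Proposition 1.** *Let $\Omega\subset V$ be invariant under all $r_{t,i}$ with $t\ge t_0$. Suppose that for infinitely many windows $I$ the orbit $G_I\xi$ is dense for every $\xi\in\Omega$. Then almost surely either $\xi_{t_0}\notin\Omega$ or the data are in general position.*

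*Proof. Step 1: escape from one hypersurface.* The dimension count here is a variant of the escape argument of [5]. Fix a degree $k$. We claim that there is $\epsilon>0$ with the following property. Take any history of the switching up to a time $t_1\ge t_0$ with $\xi_{t_1}\in\Omega$. Then for all large $t$, all modes $i$ and all nonzero polynomials $f$ of degree at most $k$,

$$P\big(\lambda_t=i,\ f(\xi_t)\ne0\mid\text{history}\big)\ge\epsilon. \tag{4}$$

Put $d=\binom{n+k}{n}$. Choose $d$ of the given windows and enlarge each by $\kappa$ on both sides, obtaining intervals $J_1<\dots<J_d$ after $t_1$. The mode together with its age, capped at $\tau$, is an irreducible aperiodic finite Markov chain. Its transition probabilities over all sufficiently long gaps are therefore bounded below. Take all gaps between $t_1,J_1,\dots,J_d,t$ that long. Then, with probability at least a constant $\epsilon_1>0$, the switching is at rest at both ends of every $J_j$ and $\lambda_t=i$.

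Condition on this event and on all modes up to time $t$ outside the $J_j$. The loops on the $J_j$ are now independent, and each possible loop has probability at least a constant $\epsilon_2>0$. It suffices to find one choice of loops with $f(\xi_t)\ne0$, for then $\epsilon=\epsilon_1\epsilon_2^d$ works.

Let $X_j\subset\Omega$ be the set of possible values of $\xi$ at the start of $J_j$, and let $X_j'=\bigcup_wr_wX_j\supset X_j$ be the set at its end. Write $\mathcal I(X)$ for the space of polynomials of degree at most $k$ that vanish on $X$. Between the intervals a fixed affine bijection acts, and this preserves $\dim\mathcal I$.

Suppose that $\mathcal I(X_j')=\mathcal I(X_j)$. Composition with each $r_w$ then maps this space into itself, hence onto itself. So its elements vanish on the orbit of $X_j$ under the group generated by the loops. This orbit is dense by Lemma 4, and therefore $\mathcal I(X_j)=0$. Thus the dimension, initially $d-1$, drops across each interval until it is zero. This proves (4).

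*Step 2: a fixed nontrivial polynomial.* Let $f(\mathbf u,s,y)$ be homogeneous and nontrivial. Since $p_N$ is monic in $y$, we may divide by it and assume that $f$ has degree less than $N$ in $y$. Some coefficient of $f$, viewed as a polynomial in $(s,y)$, is not an input relation. Hence $f(\mathbf u_t,\cdot,\cdot)\ne0$ for infinitely many $t$.

By (A1), the $N$ predictions $\mathbf a_i^Ts+\mathbf c_i^T\mathbf u_t$ are distinct polynomials in $s$. For each such $t$ they cannot all be roots of $f(\mathbf u_t,s,\cdot)$. So there is a mode $i$ such that, when $\lambda_t=i$, the value $f(x_t)$ is a nonzero polynomial in $\xi_t$.

Fix $T$, and consider the event that $\xi_{t_0}\in\Omega$ and $f(x_t)=0$ for all $t\ge T$. By (4), its conditional probability given any finite history is at most $1-\epsilon$. By Lévy's zero–one law its probability is zero.

*Step 3: all relations.* There are countably many finite mode sequences, and so countably many possible finite sets of data points. For each such set and each degree, choose a basis of the homogeneous polynomials of that degree that vanish on it. By Step 2, almost surely on $\{\xi_{t_0}\in\Omega\}$, no nontrivial member of these bases is a relation. But the space of polynomials of a given degree that vanish on a tail of the data is already determined by finitely many of its points. It thus has a basis of trivial polynomials. ∎

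*Proof of Theorem 1(a).* By Lemmas 2 and 3, $G_I\xi$ is dense unless $\bar\xi$ is a fixed point of $\bar G_I$. If infinitely many windows have no fixed point, apply Proposition 1 with $\Omega=V$.

Otherwise every window from some time $t_0$ on has a fixed point. Consecutive windows share at least $m$ times, so they have the same fixed point $\bar\eta$. Apply Proposition 1 with $\Omega=\{\xi:\bar\xi\ne\bar\eta\}$. If $\bar\xi_{t_0}=\bar\eta$, then $\phi_{t,i}(\xi_t)=0$ for all $i$ and all $t\ge t_0$, so the switching is invisible. ∎

### 3.5 Identification of the number of modes and the parameters

Suppose that the data are in general position. By the ascending chain condition, we can discard finitely many samples so that every input relation holds for all $t\ge0$. For a periodic input nothing needs to be discarded.

Let $L_k$ be the matrix with rows $\nu_k(x_t)^T$, $0\le t<T$, where $\nu_k$ lists the $M_k$ monomials of degree $k$. For large $T$, its null space is the space of trivial polynomials of degree $k$.

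**The number of modes.** Let $\eta_j$ be the dimension of the span of the vectors $\nu_j(\mathbf u_t)$, with $\eta_0=1$. These numbers depend only on the input. Modulo the input relations, the homogeneous polynomials of degree $k$ form a space of dimension

$$\mu_k=\sum_{j=0}^k\eta_j\binom{k-j+n}{n},$$

and we put $\mu_k=0$ for $k<0$. Multiplication by $p_N$ is injective modulo these relations, since $p_N$ is monic in $y$. So the rank of $L_k$ is $\mu_k-\mu_{k-N}$.

**The parameters.** Let $f$ be any null vector of $L_N$ in which $y^N$ has coefficient one. Then $f-p_N$ lies in the ideal of the input relations, so it vanishes on $\mathbf u=0$. If $\eta_1=n_u$, there are no linear input relations, and the gradient of $f-p_N$ vanishes on $\mathbf u=0$ as well. The differentiation formula of [12] therefore remains valid at points with $\mathbf u=0$, even when $f\ne p_N$. We have proved the following.

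**Theorem 2 (Identification from an arbitrary input).** *Assume (A1), let the data be in general position, and discard an initial segment as above. For each $k$ and all large $T$,*

$$\operatorname{rank}L_k=\mu_k-\mu_{k-N},\qquad\text{so that}\qquad N=\min\{k:\operatorname{rank}L_k<\mu_k\}. \tag{5}$$

*Take any null vector $f$ of $L_N$, normalized as above, and any $s$ for which $f(0,s,\cdot)$ has distinct roots $y^{(1)},\dots,y^{(N)}$. Then, up to the order of the modes,*

$$\frac{\nabla f}{\partial_yf}\big(0,s,y^{(i)}\big) \tag{6}$$

*agrees with $\ell_i$ in its $s$ and $y$ entries. It equals $\ell_i$ if the input is persistently exciting of order $n_u$, that is, if $\eta_1=n_u$.*

The last condition cannot be weakened: adding a linear input relation to $\mathbf c_i$ does not change the retained data.

**Remark 1.** By (5), for data in general position the condition $\operatorname{rank}L_N=M_N-1$ of [13] holds exactly when the input has no nonzero relation of degree $N$. For $n_u=1$, this says that the input is not eventually zero. For $n_u\ge2$, a binary input violates it, because $u_{t-1}^2=u_{t-2}^2$. Formulas (5) and (6) still apply.

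In stable systems the excitation does not fade with the initial transient.

**Corollary 1.** *Assume (A1) and (A2), that the denominators are not exceptional, and that products of the $A_i$ decay at a uniform exponential rate. Let the input be bounded, stationary, ergodic and independent of the switching, and let it separate the modes almost surely. Then $L_k^TL_k/T$ converges almost surely to a matrix of rank $\mu_k-\mu_{k-N}$.*

*Proof.* Any initial law of the switching chain is absolutely continuous with respect to the stationary one, so we may take the chain stationary. It is mixing, hence jointly ergodic with the input. The data converge exponentially to the stationary response $x_t^*$, so the limit is $\mathbb E[\nu_k(x_0^*)\nu_k(x_0^*)^T]$. Its null space consists of the polynomials that vanish almost surely at every $x^*_t$.

These polynomials are trivial by Theorem 1(a), applied conditionally on the input and the past of the switching. Conversely, by ergodicity the input relations are almost surely those polynomials that vanish almost surely at $\mathbf u_0$. So all trivial polynomials lie in the null space. ∎

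### 3.6 The exceptional systems

*Proof of Theorem 1(b).* Take $u_t=\alpha^t$ and $c_1(i)=D_i(\alpha)/\alpha^{n-1}$, with $\alpha=1$ unless stated otherwise. Then $y=u$ solves every mode, so $y-u$ is a free response. Its reduced state $\chi_t\in\mathbb R^m$ is a linear function of $(u_{t-1},s_t)$, surjective in $s_t$, and $\chi_{t+1}=\bar A_{\lambda_t}\chi_t$.

We will choose $\chi_0\ne0$. The switching is then not invisible, because the $\psi_{t,i}$ over $m$ consecutive times span $\bar V^*$. It remains to find a nonzero quadratic relation that does not involve $y_t$. Any such relation is nontrivial.

*Interleaved.* The polynomial $\bar D_1$ is the least common denominator of the ratios $D_i/D_1$. Hence all $\bar D_i$ are polynomials in $z^j$, and $m\ge j\ge2$. A reduced free response that starts supported on one residue class modulo $j$ stays so. The product of the first two entries of $\chi_t$ is then zero.

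*Lossless.* We use the two-variable calculus of [14]. The polynomial $\bar D_1(z)\bar D_2(z')+\bar D_2(z)\bar D_1(z')$ vanishes on $zz'=\rho$. It therefore equals $(zz'-\rho)\sum_{j,l<m}Q_{jl}z^jz'^l$ with $Q\ne0$ real and symmetric. For any sequence $v$ this gives

$$2\,\big(\bar D_1(\sigma)v\big)_0\big(\bar D_2(\sigma)v\big)_0=Q(v_1,\dots,v_m)-\rho\,Q(v_0,\dots,v_{m-1}).$$

Hence $Q(\chi_{t+1})=\rho Q(\chi_t)$: the decoupling constraint is itself an energy balance. If $\rho>0$, take $\alpha=\sqrt\rho$, so that $Q(\chi_t)$ is a fixed multiple of $u_{t-1}^2$. If $\rho<0$, the form $Q$ takes both signs, and we choose $\chi_0\neq0$ with $Q(\chi_0)=0$.

*Crossbar.* If $\gcd(p,q)>1$, the system is interleaved. If $\gcd(p,q)=1$ and the displayed fraction for $Z^{\pm1}$ has a common root $b$, then $b^p=\beta$ and $b^q=\gamma$. So $b$ is real and the system is lossless with $\rho=b^2$. We may therefore assume that the fraction is reduced.

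Let $S_1$ be the direct sum of two weighted cyclic shifts, of lengths $p$ and $q$, with weight products $\beta$ and $\gamma$. Obtain $S_2$ by exchanging one column from each block. The characteristic polynomials of $S_1$ and $S_2$ are the two $\bar D_i$, and $S_2-S_1=b'c'^T$ has rank one. As these polynomials are coprime, $(S_1,b')$ is controllable. In its controllable canonical basis, both $S_i$ are companion matrices. Thus the $\bar A_i$ permute the axes of some real basis. If $\chi_0$ lies on an axis, the product of two coordinates of $\chi_t$ in this basis is always zero. ∎

For two modes that are not interleaved, only special inputs can cause a failure. Put $\Delta=\bar D_1C_2-\bar D_2C_1$. If the system is lossless, put $P(z)=z^{\deg g}g(\rho/z)\Delta(z)$, and otherwise put $P=\Delta$. Here $\rho$ is unique, since $Z(cz)=Z(z)$ forces $c=1$ when the system is not interleaved.

**Theorem 3 (Two modes).** *Assume (A1) and (A2), with $N=2$ and denominators that are not interleaved. If $P(\sigma)u$ is not eventually zero, then for every initial state the data are almost surely in general position.*

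*Proof.* Let $b_t=\phi_{t,2}(0)$, and let $y^0$ be the response of mode 1 from the zero state. Then $b_t=(C_2(\sigma)u-D_2(\sigma)y^0)_{t-n}$, and therefore

$$(\bar D_1(\sigma)b)_t=(\Delta(\sigma)u)_{t-n}. \tag{7}$$

Consider one of the infinitely many windows $I$ whose first time $t$ satisfies $(P(\sigma)u)_{t-n}\ne0$. By Proposition 1, it suffices to show that all orbits of $G_I$ are dense.

If $\bar G_I$ fixed a point $\bar\eta$, then $b_j=-\psi_{j,2}(\bar\eta)$ for $j\in I$. This sequence is annihilated by $\bar D_1(\sigma)$, which contradicts (7) and the choice of $t$, since $\omega>n$. So $\bar G_I$ is transitive by Lemma 3(a).

Suppose that some orbit is not dense. Lemma 3(b) gives an invariant polynomial $Q(\bar\xi)+l(\xi)$ with $l$ linear. By Lemma 2(a), the system is lossless, $Q$ is nondegenerate, and $Q\circ\bar A=\rho Q$. Invariance under $r_{j,2}$ means that

$$2Q(\bar\xi,\bar v_j)+l(v_j)+\phi_{j,2}(\xi)\,Q(\bar v_j)=0\qquad\text{for all }\xi.$$

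Nondegeneracy forces $Q(\bar v_j)\ne0$. Setting $\xi=0$ gives

$$b_j=-\,l\big((\rho A^{-1})^{j+1}e\big)\big/Q(\bar e),\qquad j\in I.$$

This sequence is annihilated by the characteristic polynomial of $\rho A^{-1}$, which is proportional to $z^{\deg g}g(\rho/z)\bar D_1(z)$. By (7) we get $(P(\sigma)u)_{t-n}=0$, again a contradiction. ∎

## 4 Identification of MIMO systems

The proofs of Theorem 1(a) and Theorem 2 never use the fact that the entries of $\mathbf u_t$ are shifts of one signal. Both results hold for an arbitrary fixed sequence of vectors $\mathbf u_t$, with $n_u$ replaced by its dimension. They therefore cover several inputs, as well as affine offsets, which correspond to a constant entry.

In the MIMO model of [13], each output obeys its own MISO equation. The two results apply to each output whose denominators satisfy (A1) and are not exceptional. We do not address how to match the modes found for different outputs.

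## 5 Examples

**Three modes of order two.** The experiments of [13] use $N=3$, $n=2$ and $n_u=1$. Under (A1), such a system is exceptional only if all $a_1(i)$ vanish. In every other case, with switching as in (A2), its step response almost surely gives $\operatorname{rank}L_3=M_3-1$ for large $T$, provided that two modes have different static gains. All nine parameters are then identified from a constant input.

**The bouncing ball.** Let $v_t=y_t-y_{t-1}$ and $u_t=1$. Free fall is $v_t=v_{t-1}+cu_{t-1}$ with $c\ne0$, and an impact is $v_t=-\alpha v_{t-1}$ with $0<\alpha\le1$. Then $Z=(z+\alpha)/(z-1)$, which is exceptional exactly when $\alpha=1$.

In the elastic case both modes conserve $E=v_t(v_t+c)-2cy_t$. This yields the extra relation

$$v_t(v_t+cu_{t-1})-2c\,y_tu_{t-1}-E\,u_{t-1}^2=0.$$

So the null space of $L_2$ has dimension at least two, whatever the impact times. Correspondingly, $P$ is a multiple of $z(z^2-1)$, which annihilates a step. For $\alpha<1$ and switching as in (A2), the data are almost surely in general position.

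**A stable exception.** Let $v_t=y_t-\beta y_{t-1}$ with $\beta\ne0$, and let the two modes be $v_t=\pm\frac12v_{t-1}+u_{t-1}$, with $u_t=1$. This system is lossless with $\rho=\frac14$, and $P(1)=0$ only for $\beta=\frac14$. For every other $\beta$, Theorem 3 gives general position.

For $\beta=\frac14$, the quantity $E_t=y_t-\frac12v_t^2-\frac23$ satisfies $E_t=\frac14E_{t-1}$ in both modes. The stationary response thus lies on a parabola, as do some of the self-affine sets discussed in [6].

## 6 Conclusions

For noise-free ARX systems with distinct denominators, no poles at the origin and Markov switching with self-transitions, we have found exactly which denominators make the data generic under every input that leaves the switching visible. The exceptions are the interleaved, lossless and crossbar systems, and each can fail already in degree two. For all other systems, visible switching identifies the number of modes and the poles, and the input has only to excite the $n_u$ coefficients of a numerator. We have not bounded the number of samples required. Noise, poles at the origin, repeated denominators and state-dependent switching are not covered.
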